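# The calibrated error-driven ranking model of phonotactic learning: how high the markedness constraints can climb

Claude

*Autonomous unpublished manuscript*

**Abstract**

Calibrated promotion can lift a markedness constraint above its initial ranking value. Magri (2014) bounds the excess by the number $m$ of markedness constraints. This paper determines the worst-case excess up to absolute constants, assuming that the initial value exceeds $m$ and that every unfaithful mapping violates some faithfulness constraint. With calibration constant $\sigma\ge0$ and unrestricted data, it is exactly $(m-1)/(\sigma+2)$. With one loser-preferring constraint per datum, it has order $\sqrt{m/(\sigma+1)}$, provided $\sigma\le m-1$ and the initial value is at least $m^{3/2}$.

Section 1 recalls the model. Section 2 formulates the problem, reviews earlier work, and states the answer. Section 3 treats unrestricted data. Section 4 constructs runs that climb high, and section 5 shows that they are optimal up to a constant factor. Section 6 derives consequences for learning.

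## 1 The calibrated EDRA model

I consider the *error-driven ranking algorithm* (EDRA) for phonotactics in Optimality Theory (OT; Prince and Smolensky, 2004), as formulated by Magri (2014). There are $m\ge2$ markedness ($\mathcal M$) constraints, with initial ranking value $\theta^{\rm init}>m$. There are $f\ge1$ faithfulness ($\mathcal F$) constraints, with initial ranking value 0. I assume *$\mathcal F$-discernibility* throughout: each unfaithful mapping violates some $\mathcal F$ constraint.

The learner receives a licit form and compares its faithful mapping with a loser candidate. The comparison is recorded as an *ERC* (Prince, 2002), which marks each constraint as winner-preferring (W), loser-preferring (L), or even. Some $\mathcal F$ constraint has a W, and none has an L.

A loser-preferring constraint is *undominated* if no winner-preferring constraint has a strictly larger ranking value. If the number $\ell$ of such constraints is positive, the learner has made an error and performs update (1).

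(1) a. Each undominated loser-preferring constraint goes down by 1.

  b. Each winner-preferring constraint goes up by $p$.

The amount $p$ is *calibrated* as in (2). Here $w$ counts the winner-preferring $\mathcal M$ constraints, $w_{\mathcal F}$ counts the winner-preferring $\mathcal F$ constraints, and $\sigma\ge0$ is the *calibration constant*.

$$p=\frac{\ell}{w+w_{\mathcal F}+\sigma}\tag{2}$$

Put $s=\sigma+1$. The *elevation* $x_i$ of the markedness constraint $M_i$ is its ranking value minus $\theta^{\rm init}$. Let $W$ and $L$ be the sets of $\mathcal M$ constraints promoted and demoted by an update. Then (3) holds, with elevations taken before the update.

(3) a. $p\le \ell/(w+s)$, with equality when $w_{\mathcal F}=1$.

  b. $x_j\le x_i$ for all $j\in W$ and $i\in L$.

Any finite list of ERCs of the kind described comes from an OT typology. For each ERC, introduce two forms $y,z$, both with candidate set $\{y,z\}$. Let $y$ violate once each constraint with an L. Let $z$ violate once each $\mathcal M$ constraint with a W. Let both unfaithful mappings violate the $\mathcal F$ constraints with a W. Ranking all $\mathcal F$ constraints on top makes every form licit. The datum $y$ then yields the required ERC however losers are selected, as it has only one loser. Examples can therefore be given directly as ERCs.

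## 2 The problem of $\mathcal M$-control

Suppose that each input ERC has at most $d$ L's, where $1\le d\le m-1$. Define the *ceiling* $h$ as the supremum of the elevations reached over all typologies, target languages, and runs with the given $m,f,\theta^{\rm init},\sigma,d$. How large is $h$?

### 2.1 The known guarantee

Magri (2014, §§5–6) studies the height of a single $\mathcal F$ constraint. He first restricts attention to ERCs with one L. He then reduces an arbitrary run to a run on *diagonal* ERCs, whose only W belongs to the $\mathcal F$ constraint. Diagonal ERCs never promote an $\mathcal M$ constraint, so the reduction has to compensate with a larger initial value. To limit this compensation, he sketches a proof of (4), for $\sigma\ge1$.

$$h\le m\tag{4}$$

His details are deferred to an unpublished manuscript, which I have not seen. I know of no later improvement on (4).

### 2.2 Two examples

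For the first example, feed one ERC with W's for $M_1$ and one $\mathcal F$ constraint, and L's for $d$ other $\mathcal M$ constraints. Then $M_1$ *jumps* to elevation $d/(s+1)$.

For the second example, let $j=m,m-1,\dots,2$ in turn. Feed the ERC with an L for $M_j$ and W's for $M_1,\dots,M_{j-1}$ and one $\mathcal F$ constraint. Each ERC triggers an update, because $M_1,\dots,M_j$ are tied and the $\mathcal F$ constraint stays below $m/2$. The outcome is (5).

$$x_1=\sum_{j=1}^{m-1}\frac1{j+s}\ \ge\ \frac{m-1}{m-1+s}\tag{5}$$

For $d=1$ and fixed $\sigma$, the ceiling thus lies between order $\log m$ and order $m$.

### 2.3 Related processes

Update (1) resembles a round of a *cup game*, where water is added to some cups and removed from the fullest ones. The second example is the familiar harmonic strategy for such games (see Dietz and Sleator, 1987).

Kuszmaul and Westover (2021) show that the *variable-processor* game on $n$ cups reaches height $\Theta(n)$. Kuszmaul and Narayanan (2022) obtain height $\Theta(t^{1/3}\log^{2/3}(1+n^3/t))$ after $t$ rounds, for $\log n<t\le n^3$. They also show that the height drops to $O(\varepsilon^{-1}\log n)$ if removal exceeds addition by a factor $1+\varepsilon$. Shah (2024) studies a kindred question for Elo ratings.

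These results do not determine $h$. A calibrated update with $w_{\mathcal F}=1$ withholds from the $\mathcal M$ constraints a fraction $s/(w+s)$ of what it removes. The data control this fraction, and substituting its smallest value for $\varepsilon$ gives nothing sublinear for fixed $s$.

I do borrow techniques from this literature. Section 3 adapts Kuszmaul and Westover's proof of an invariant much like Magri's. Section 4 adapts Kuszmaul and Narayanan's use of a sum of squares and the pigeonhole principle over successive stages. The upper bound in section 5 uses a different method from theirs.

### 2.4 The size of the ceiling

Suppose that $s\le m$; larger $s$ is settled in section 3. Define the quantities in (6), with natural logarithms.

$$\mu=\frac ms,\quad T=f\theta^{\rm init},\quad \tau=\min\{T,\mu^{3/2}\},\quad \Lambda=1+\log\frac{\mu^{3/2}}{\tau},\quad K=\min\Big\{m,\frac{Ts^2}{d}\Big\}\tag{6}$$

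Sections 4 and 5 prove (7), with absolute constants.

$$\boxed{h=\Theta(A+B),\qquad A=\tau^{1/3}\Lambda^{2/3},\qquad B=\frac ds\log\Big(2+\frac Kd\Big)}\tag{7}$$

When $T\ge m^2$, this reads $h=\Theta\big(\sqrt{m/s}+\frac ds\log(2+\frac md)\big)$.

If $d<6s$, then $B=O(A)$. Indeed, $t\log(2+\mu/t)$ increases with $t$, so taking $t=d/s$ gives $B\le6\log(2+\mu)$. On the other hand, $\tau\ge\mu$ gives $A\ge\mu^{1/3}$.

Magri's setting has $f=d=1$ and $\theta^{\rm init}=m^\kappa$ with $\kappa>1$. For fixed $\sigma$ and $\kappa$, (7) becomes (8).

$$h=\begin{cases}\Theta\big(m^{\kappa/3}\log^{2/3}m\big)&\text{if }1<\kappa<3/2\\[2pt] \Theta\big(\sqrt m\big)&\text{if }\kappa\ge3/2\end{cases}\tag{8}$$

If instead $\sigma$ has order $m/\log m$, as in his analysis of the diagonal case, then $h=\Theta(\sqrt{\log m})$.

These are worst-case statements, which say nothing about typical runs on randomly ordered data. The constants have not been optimized.

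## 3 $\mathcal M$-controlling on unrestricted data

When the number of L's is unrestricted, can a long run outdo the single jump of subsection 2.2? This section shows that it cannot. Following Magri, I bound sums of ranking values. Write $x(X)$ for the total elevation of a set $X$ of $\mathcal M$ constraints. I claim that (9) holds for all $X$ at all times.

$$x(X)\le g(|X|),\qquad g(k)=\frac{k(m-k)}{s+1}\tag{9}$$

It holds initially. Assume it holds before an update, and put $k=|X|$, $a=|W\cap X|$ and $b=|L\setminus X|$. The change in $x(X)$ is bounded in (10).

$$ap-(\ell-b)\overset{(a)}{\le}\frac{a\ell}{w+s}-(\ell-b)\overset{(b)}{\le}\frac{ab}{w+s}\overset{(c)}{\le}\frac{ab}{s+1}\tag{10}$$

Step (10a) uses (3a). Step (10b) uses $a\le w+s$ and $b\le\ell$. Step (10c) holds because either $a=0$ or $w\ge1$.

If $ab=0$, the sum does not increase. Otherwise, its value before the update satisfies (11).

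$$x(X)\overset{(a)}{\le}\frac{b\,x(X\setminus W)+a\,x(X\cup L)}{a+b}\overset{(b)}{\le}\frac{b\,g(k-a)+a\,g(k+b)}{a+b}=g(k)-\frac{ab}{s+1}\tag{11}$$

Step (11a) is equivalent to $b\,x(X\cap W)\le a\,x(L\setminus X)$, which follows from (3b). Step (11b) is the inductive hypothesis. Adding (10) and (11) restores (9). For $k=1$, the bound is attained by the jump with $d=m-1$. This proves the first result.

**Theorem 1** *In the model of section 1, no elevation exceeds $(m-1)/(\sigma+2)$. For $d=m-1$, the ceiling equals this value.* ■

For $s\ge m$, Theorem 1 and (5) give $h=\Theta(m/s)$ for every $d$. From now on, $s\le m$.

## 4 How to make the $\mathcal M$ constraints climb

An ERC with a single L raises an $\mathcal M$ constraint by at most $1/2$, and it lowers the total elevation. Can such updates nonetheless produce polynomially large elevations? This section shows that they can. The idea is to update only groups of constraints which are both large and nearly tied. Large groups lose little to calibration, and nearly tied groups are spread out by the update.

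### 4.1 Keeping the $\mathcal F$ constraints out of the way

A *schedule* is a finite sequence of pairs $(W,L)$ of disjoint sets of $\mathcal M$ constraints, with $1\le|L|\le d$. The pairs are applied in turn as in (1), with $p=|L|/(|W|+s)$, and each must satisfy (3b) when it is applied. The *cost* of the schedule is the sum of its promotion amounts. Suppose that a schedule starts from null elevations and satisfies (12).

(12) a. Its cost is at most $T/2$.

  b. No constraint is demoted from an elevation below $-\theta^{\rm init}/2$.

Turn each pair into an ERC by giving a W to a currently lowest $\mathcal F$ constraint. The ranking values of the $\mathcal F$ constraints add up to the cost so far. By (12a), the lowest is at most $\theta^{\rm init}/2$. By (12b) and (3b), all members of $L$ are then undominated. The schedule is therefore an actual run.

### 4.2 One stage with a single L

The core of the construction is claim (13).

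(13) Let $H\ge2$ be an integer. Suppose that $k\ge2^{11}sH^2$ constraints have elevation at least $a$. Then some schedule with singleton sets $L$ leaves at least $k/18$ of them at elevation at least $a+H$. It costs at most $2^{12}H^3$ and demotes nothing from below $a-H$.

To prove this, put $u_i=x_i-a+H$ for these $k$ constraints. Those which start with $u_i\ge2H$ will not be touched, and I record their value as exactly $2H$. Cut $[0,2H)$ into $8H$ half-open *cells* of length $1/4$, and let $w=\lfloor k/(128H)\rfloor$.

The schedule is as follows. While some cell contains at least $w+1$ of the constraints, choose $w+1$ of them, demote a highest one, and promote the other $w$.

As $s\ge1$, the promotion amount satisfies $p=1/(w+s)\le128H/k\le1/(16sH)$. All values $u_i$ stay within $[-1,3H]$. Hence $Q=\sum u_i^2$ starts at $kH^2$ or more and never exceeds $9kH^2$. If the demoted constraint has value $t$, the change in $Q$ satisfies (14).

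$$\Delta Q\overset{(a)}{\ge}1-2t+2pw\Big(t-\frac14\Big)\overset{(b)}{\ge}\frac12-2tsp\overset{(c)}{\ge}\frac14\tag{14}$$

Step (14a) holds because the promoted constraints lie in the same cell. Step (14b) uses $pw=1-sp\le1$. Step (14c) uses $t<2H$ and the bound on $p$. The schedule thus stops after at most $32kH^2$ updates, and costs at most $32kH^2\cdot128H/k=2^{12}H^3$.

When it stops, each cell holds at most $w$ constraints. Let $k'$ be the number of constraints with $u_i\ge2H$. Splitting $Q$ into the contributions from below, inside, and above the cells gives (15).

$$kH^2\le Q\le k+8Hw(2H)^2+k'(3H)^2\le\frac{kH^2}4+\frac{kH^2}4+9k'H^2\tag{15}$$

Hence $k'\ge k/18$, which proves (13).

### 4.3 Many stages with a single L

Choose the number $J$ of stages and their height $H$ as in (16).

$$J=1+\Big\lfloor\log_{18}\frac{\mu}{\tau^{2/3}}\Big\rfloor,\qquad H=\Big\lfloor\frac1{64}\Big(\frac\tau J\Big)^{1/3}\Big\rfloor\tag{16}$$

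Since $\log(\mu/\tau^{2/3})=\frac23(\Lambda-1)$, we have $\Lambda/6\le J\le\Lambda$.

Suppose that $H\ge2$. Apply (13) to all $m$ constraints with $a=0$, then to those which reached elevation $H$ with $a=H$, and so on for $J$ stages. Each stage has enough constraints, because

$$m/18^{J-1}\ge s\tau^{2/3}\ge2^{12}sH^2.$$

The total cost is at most $2^{12}JH^3\le T/64$. Nothing is demoted from below $-H\ge-\sqrt m/64$. So (12) holds, and $h\ge JH=\Omega(A)$.

Suppose instead that $H<2$. Then $\mu/(1+\log\mu)\le\tau/J<2^{21}$, so $\mu$ and $A$ are bounded by absolute constants. Since (5) gives $h\ge1/3$, again $h=\Omega(A)$.

### 4.4 Many L's

It remains to reach elevation $\Omega(B)$. If $d<6s$, this follows from $B=O(A)$. If $K<2d$, then $B\le\frac ds\log4$ and a single jump suffices. So assume $d\ge6s$ and $K\ge2d$.

Put $w=\lceil s\rceil$, $r=\lceil d/(6s)\rceil$ and $p=d/(w+s)$. Then

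$$r\le\frac d{3s},\qquad \frac d6\le rw\le\frac{2d}3,\qquad \frac d{3s}\le p\le\frac d{2s}.$$

Take a group of $2d$ constraints at elevation at least $a\ge0$, and perform $r$ updates. Each update acts on the members not yet promoted: it promotes the $w$ lowest and demotes $d$ others. There are enough members, as $rw\le d$. A promoted member has been demoted at most $r-1$ times, so it ends at elevation at least $a+p-(r-1)\ge a+d/(6s)$.

Given $k\ge2d$ constraints at elevation at least $a$, a stage does this to $\lfloor k/(2d)\rfloor$ disjoint groups. It promotes between $k/24$ and $k/3$ constraints, at a cost of at most $kd/(12s^2)$.

Start from $\lfloor K\rfloor$ constraints, and iterate on the promoted ones while at least $2d$ remain. There are at least $1+\lfloor\log_{24}(\lfloor K\rfloor/(2d))\rfloor$ stages, each gaining $d/(6s)$. The final elevation is thus $\Omega(B)$. The costs sum to at most $Kd/(8s^2)\le T/8$, and nothing is demoted from below $-r\ge-m/3$. So (12) holds, and the lower bound is complete.

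**Theorem 2** *There is an absolute constant $c>0$ with the following property. For all $m\ge2$, $f\ge1$, $\theta^{\rm init}>m$, $0\le\sigma\le m-1$ and $1\le d\le m-1$, some run on ERCs with at most $d$ L's lifts an $\mathcal M$ constraint to elevation at least $c(A+B)$.* ■

## 5 $\mathcal M$-controlling with few loser-preferring constraints

The construction in subsection 4.2 halts when the constraints are spread too thin. Could a run climb much higher by gathering them together and spreading them again? This section shows that it could not.

The invariant (9) bounds unweighted sums of elevations. I now bound all weighted averages at once. The weights are regularized so that, at the optimum, the promoted constraints cannot weigh much more than the demoted ones.

### 5.1 The invariant

Fix parameters $\gamma\ge0$ and $0\le\delta\le\min\{1/d,\gamma/s\}$, and define the functions in (17).

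$$\phi(t)=\int_0^t\frac{\mathrm du}{\sqrt{u(s+\gamma u)}},\qquad \eta(t)=\frac{3d}s\log\Big(1+\frac1{d(t+\delta)}\Big)\tag{17}$$

The function $\phi$ is increasing, concave and unbounded. A change of variable shows that $\phi(at)\le\sqrt a\,\phi(t)$ for $a\ge1$. The function $\eta$ is positive and decreasing.

Let $q$ range over vectors of $m$ non-negative *weights* with sum 1, and let $q_{(1)}\ge\dots\ge q_{(m)}$ be the weights in sorted order. Define $\Psi$ and $\Phi$ as in (18).

$$\Psi(q)=\sum_{i=1}^m\int_0^{q_i}\big(\phi(1/t)+\eta(t)\big)\,\mathrm dt+2\sum_{r=1}^m\phi(r)\,q_{(r)},\qquad \Phi(x)=\max_q\big(q\cdot x+\Psi(q)\big)\tag{18}$$

For $\gamma=0$, the terms $\phi(1/t)$ contribute a multiple of $\sum\sqrt{q_i}$. Using this regularizer to avoid a logarithmic loss is an idea from bandit learning (Audibert and Bubeck, 2009).

The function $\Psi$ is continuous and non-negative. Thus the maximum exists, and $\Phi(x)\ge\max_ix_i$. Every maximizer has strictly positive weights, because the integrand tends to infinity at 0 while the remaining terms have bounded slopes.

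The initial value of $\Phi$ is bounded in (19).

$$\Phi(0)\overset{(a)}{\le}\int_0^1\big(\phi(m/t)+\eta(t/m)\big)\,\mathrm dt+2\phi(m)\overset{(b)}{\le}4\phi(m)+\eta(1/m)+\frac{3d}s\tag{19}$$

Step (19a) holds because the first sum in (18) is concave and symmetric, hence largest at uniform weights. Step (19b) uses $\phi(m/t)\le\phi(m)/\sqrt t$ and $\eta(t/m)\le\eta(1/m)+\frac{3d}s\log\frac1t$.

### 5.2 The effect of an update

Consider an update from $x$ to $x'$. Let $q$ be a maximizer for the *new* vector $x'$, and let $i$ be a member of $L$ of least weight. Then (20) holds.

$$\Phi(x')-\Phi(x)\overset{(a)}{\le}p\sum_{j\in W}q_j-\ell q_i\overset{(b)}{\le}p\Big(\sum_{j\in W}(q_j-q_i)-sq_i\Big)\overset{(c)}{\le}\gamma p\tag{20}$$

Step (20a) uses $\Phi(x)\ge q\cdot x+\Psi(q)$ and the choice of $i$. Step (20b) uses (3a). The rest of this subsection proves step (20c).

Suppose that it fails. Let $V=\{j\in W:q_j>q_i\}$ and $v=|V|$. Then $\sum_{j\in V}(q_j-q_i)>sq_i+\gamma$. So $V$ is non-empty, and its largest weight $q^*$ satisfies (21).

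$$q^*-q_i>\frac{sq_i+\gamma}{v}\tag{21}$$

Put $N=1/q_i$, $S=s+\gamma N$ and $R=\sqrt{NS}$, so that $\phi'(N)=1/R$. Since the weights sum to 1, we have $Sq_i=sq_i+\gamma<1$. Hence $S<N$ and $S<R$.

Let $U$ consist of the members of $V$ of weight $q^*$. Add a small $\varepsilon>0$ to $q_i$, and subtract $\varepsilon/|U|$ from each weight in $U$. The right derivative of $q\cdot x'+\Psi(q)$ at $\varepsilon=0$ has four parts.

*The linear term* contributes at least $-(1+p)$. Indeed, (3b) gives $x'_j-x'_i\le1+p$ for all $j\in W$.

*The terms in $\eta$* contribute at least $p$. This is shown in (22), where $z=1/(d(q_i+\delta))$.

$$\eta(q_i)-\eta(q^*)\overset{(a)}{\ge}\frac{3d}s\log\frac{1+z}{1+zv/(v+s)}\overset{(b)}{\ge}\frac{3}{(v+s)(1/d+q_i+\delta)}\overset{(c)}{\ge}\frac{\ell}{w+s}\ge p\tag{22}$$

Step (22a) uses $q^*+\delta\ge(1+s/v)(q_i+\delta)$, which follows from (21) and $\gamma\ge s\delta$. Step (22b) uses $\log(a/b)\ge(a-b)/a$. Step (22c) holds because $v\le w$ and each of $1/d$, $q_i$, $\delta$ is at most $1/\ell$.

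*The terms in $\phi(1/t)$* contribute strictly more than $1-v/R$, by (23).

$$\phi(N)-\phi(1/q^*)\overset{(a)}{\ge}\frac{N-1/q^*}{R}\overset{(b)}{>}\frac{R}{v+S}\overset{(c)}{\ge}\frac R{v+R}\ge1-\frac vR\tag{23}$$

Step (23a) is concavity. Step (23b) uses $1/q^*<Nv/(v+S)$, which restates (21). Step (23c) uses $S<R$.

*The sorted sum* contributes at least $v/R$. To see this, let $r$ be the number of weights strictly larger than $q_i$. One ordering sorts the perturbed weights for all small $\varepsilon\ge0$. In that ordering, $i$ has position $r+1$, all of $V$ precedes $i$, and $U$ precedes the rest of $V$.

The distances from the positions of $V$ to position $r+1$ are $v$ distinct positive integers, and the largest ones belong to $U$. Their average over $U$ is therefore at least $v/2$. Moreover $r+1\le N$, because $r+1$ weights are at least $q_i$. By concavity, the contribution is at least $2\phi'(r+1)\cdot v/2\ge v\phi'(N)=v/R$.

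The four parts add up to strictly more than $-(1+p)+p+(1-v/R)+v/R=0$. This contradicts the maximality of $q$ and proves (20).

### 5.3 Tuning the parameters

Let $P$ be the sum of the promotion amounts used so far. Then (19) and (20) give (24).

$$\max_ix_i\le4\phi(m)+\eta(1/m)+\frac{3d}s+\gamma P\tag{24}$$

An $\mathcal F$ constraint is promoted only when some $\mathcal M$ constraint is at least as high, and then by at most $d$. By Theorem 1, it stays below $3\theta^{\rm init}$. Each update promotes at least one $\mathcal F$ constraint, and none is ever demoted. Hence $P\le3T$.

Choose $\delta=\min\{1/d,\ d/(Ts^2)\}$ and $\gamma=\gamma_0+s\delta$, with $\gamma_0\ge0$ specified below. Then $s\delta P\le3d/s$. Also

$$\frac1{d(1/m+\delta)}\le\min\Big\{\frac md,\ \max\Big\{1,\frac{Ts^2}{d^2}\Big\}\Big\}\le1+\frac Kd,$$

so $\eta(1/m)\le3B$. Since $6d/s\le9B$, the bound (24) is at most $4\phi(m)+3\gamma_0T+12B$.

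If $T\ge\mu^{3/2}$, take $\gamma_0=0$. Then $\phi(m)\le2\sqrt\mu=2A$.

If $T<\mu^{3/2}$, take $\gamma_0=(\Lambda/T)^{2/3}$, so that $\gamma_0T=A$. As $\Lambda\ge1$,

$$\sqrt{\gamma_0\mu}=(\Lambda e^{\Lambda-1})^{1/3}\le e^{\Lambda-1}\le\sinh\Lambda.$$

Replacing $\gamma$ by $\gamma_0$ in (17) can only increase the integral, and gives

$$\phi(m)\le\frac2{\sqrt{\gamma_0}}\operatorname{arsinh}\sqrt{\gamma_0\mu}\le\frac{2\Lambda}{\sqrt{\gamma_0}}=2A.$$

Both cases yield the following bound, which together with Theorem 2 proves (7).

**Theorem 3** *In the model of section 1, suppose that $0\le\sigma\le m-1$ and that each input ERC has at most $d\le m-1$ L's. Then no elevation ever exceeds $11A+12B$.* ■

An ERC with several L's is logically equivalent to a set of ERCs with one L each. The two formats nonetheless behave differently: for fixed $\sigma$ and $\theta^{\rm init}\ge m^{3/2}$, the ceiling has order $m$ in the first and $\sqrt m$ in the second.

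## 6 Consequences for learning

In subsections 6.1 and 6.2, I assume the setting of (8): $f=d=1$, $\theta^{\rm init}=m^\kappa$, the constants $\sigma\ge0$ and $\kappa>1$ are fixed, and $m$ is large.

### 6.1 The height of the $\mathcal F$ constraint

The single $\mathcal F$ constraint $F$ never exceeds $\theta^{\rm init}+h+1$. Can it follow the $\mathcal M$ constraints upward?

The run of subsection 4.3 leaves at least $100sH^2$ constraints with ranking value at least $E=\theta^{\rm init}+JH$. For each of them in turn, feed its diagonal ERC until it triggers no update, as in Magri (2014, §5).

Suppose that $F$ begins such a turn at distance $D>0$ below $E$. Each update raises it by $1/s$ and lowers the other constraint by 1. So $F$ gains more than $D/(s+1)$ during the turn. In the end, it falls short of $E$ by at most

$$E\Big(\frac s{s+1}\Big)^{100sH^2}\le Ee^{-50H^2}.$$

This tends to zero, as $H\ge m^{1/4}$ for large $m$. The worst-case height of $F$ is thus $\theta^{\rm init}+\Theta(A)$.

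On diagonal ERCs alone, $F$ never exceeds the initial value of the $\mathcal M$ constraints by more than 1. Any reduction to the diagonal case that preserves the height of $F$ must therefore raise that initial value by $\Omega(A)$ in the worst case.

### 6.2 The size of a lasting ranking bias

Add a markedness constraint $M_0$ with initial value $\theta^{\rm init}+\beta$, where $\beta\ge0$. Suppose that the target language consists of the forms that satisfy $M_0$. How large must the bias $\beta$ be to guarantee success?

Suppose that $\beta>h+1$. The constraint $M_0$ never has an L. While it is strictly on top, an ERC where it has a W triggers no update. The other constraints thus obey the bounds above, and $M_0$ stays on top.

Each underlying form has a candidate that satisfies $M_0$, namely its target output. So the learner generates only licit forms. At convergence, when no licit form can trigger an update, it generates them all.

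Conversely, realize the run of subsection 6.1 by a typology as in section 1. Add one pair of forms $y_0,z_0$ whose unfaithful mappings violate $F$, and whose only markedness violation is that of $M_0$ by $z_0$. The target language contains every form except $z_0$. It is generated by ranking $M_0$ first and $F$ second.

The constraint $M_0$ never moves, as the only ERC where it is not even has no L. If $\beta$ is at most a sufficiently small multiple of $A$, the run takes $F$ above $M_0$. From then on, the learner accepts $z_0$, whatever licit data follow.

**Theorem 4** *Fix $\sigma\ge0$ and $\kappa>1$, and let $f=d=1$ and $\theta^{\rm init}=m^\kappa$. As $m$ grows, both of the following have the order given in (8): the worst-case excess of $F$ over $\theta^{\rm init}$; and the threshold bias $\beta$ above which every convergent run learns any target language consisting of the forms that satisfy $M_0$.* ■

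### 6.3 Equal initial ranking values

The square root does not depend on the initial gap between $\mathcal F$ and $\mathcal M$ constraints. Consider the general calibrated EDRA, with $n$ constraints all starting at 0. Let the data be single-L ERCs consistent with some ranking, and let $\sigma$ be a fixed positive integer. This learner makes finitely many errors (Magri, 2012, building on Tesar and Smolensky, 1998).

The proof of (24) used only (1) and (3). These hold with $s=\sigma$ when all $n$ constraints are treated as $\mathcal M$ constraints. Taking $\gamma=\delta=0$ bounds every ranking value by $O(\sqrt n)$.

For the converse, let the target be $C_1\gg\dots\gg C_n$ and put $b=\lfloor n/2\rfloor$. For $j<b$, consider the ERC with a W for $C_j$ and an L for $C_{j+1}$. Feed these ERCs until none triggers an update. The values of $C_1,\dots,C_b$ are now distinct multiples of $1/(\sigma+1)$, with non-positive sum. Their negative parts therefore total $\Omega(n^2)$.

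Apply (13) to the other $k=n-b$ constraints, with $s=\sigma+1$ and $H=\lfloor\sqrt{k/(2^{11}s)}\rfloor$. In each ERC, give the extra W to the currently lowest of $C_1,\dots,C_b$. This makes the ERC consistent with the target.

The schedule costs $O(n^{3/2})$, so the negative parts still total $\Omega(n^2)$ throughout. The lowest of $C_1,\dots,C_b$ thus stays at $-\Omega(n)$, which is below $-H$ for large $n$. Every scheduled update therefore takes place.

**Theorem 5** *Fix an integer $\sigma\ge1$. For the calibrated EDRA with $n$ constraints starting at 0 and consistent single-L data, the worst-case largest ranking value is $\Theta(\sqrt n)$. For large $n$, some run has at least $n/36$ constraints simultaneously at height $\Omega(\sqrt n)$.* ■
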